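# Approximating all variable disjunctions in one round of lift-and-project with polylogarithmically many binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roy showed that when each integer variable $x\in\{0,\dots,b\}$ of a mixed-integer program is written as a sum of $b$ ordered binary variables, one lift-and-project step cuts off any given fractional vertex. That step enforces a disjunction "$x\le t$ or $x\ge t+1$". We show that far fewer variables suffice if one full round of lift-and-project is used and a tolerance $0<\varepsilon<1/2$ is allowed.

We construct a reformulation with $O(\varepsilon^{-2}\log^9(b+1))$ binary variables and $O(b)$ constraints. One round on it cuts off every fractional vertex and implies, for all $t$, every cut from the disjunction "$x\le t+\varepsilon$ or $x\ge t+1-\varepsilon$". A second reformulation has the same guarantees and, for fixed $\varepsilon$, only $2^{O((\log\log b)^2)}$ variables and constraints in total.

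A lower bound shows that the least number of binary variables giving these guarantees is $\min\{b,\varepsilon^{-2}\}$, up to a factor polylogarithmic in $b$.

*Key words:* Binary reformulation, Lift-and-project, Split cuts, Fingerprinting.

## 1. Introduction

Let $P\subseteq[0,b_1]\times\dots\times[0,b_n]\times\mathbb R^{n'}$ be a polyhedron, where the $b_i$ are positive integers. We are interested in cutting planes for the set

$$\{(x,y)\in P \mid x\in\mathbb Z^n\}.$$

The "Binarize and Project" method of Roy [12] expresses each $x_i$ through binary variables, generates lift-and-project cuts [4] in the larger space, and projects them back. His main result [12, Proposition 9] concerns the unary reformulation $x=z_1+\dots+z_b$, $z_1\ge\dots\ge z_b$. It says that one lift-and-project step cuts off any given vertex of $P$ with $x\notin\mathbb Z^n$. The reason is that the disjunction on $z_{t+1}$ enforces the variable disjunction

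$$x\le t\quad\text{or}\quad x\ge t+1. \tag{1}$$

Owen and Mehrotra [11] had shown that the base-two expansion lacks this one-step property. The drawback of the unary reformulation is that its size is exponential in the encoding length of $b$. In the experiments of [12], variables with a range above 500 were not reformulated.

Later positive results use reformulations of the same size. Bonami and Margot [6] proved that two rounds of simple split cuts on the unary reformulation give the integer hull of a pure integer problem with two variables. Dash, Günlük and Hildebrand [8] proved that the unimodular reformulations, which have $b$ binary variables, have the strongest projected split closures. They suggested studying reformulations with fewer variables. Aprile, Conforti and Di Summa [3] determined how many sequential convexification steps the classical reformulations need to remove the vertices lying in prescribed unit intervals.

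The goal of this paper is to remove the linear dependence on $b$. Call a reformulation *$\varepsilon$-strong* if one round of lift-and-project always cuts off every vertex at which $x$ is fractional and implies, for every $t$, all cuts from

$$x\le t+\varepsilon\quad\text{or}\quad x\ge t+1-\varepsilon. \tag{2}$$

With $N=\lceil\log_2(b+1)\rceil$ and $0<\varepsilon<1/2$, we prove the following.

- There is an $\varepsilon$-strong reformulation with $O(\varepsilon^{-2}N^9)$ binary variables and $O(b)$ constraints (Theorem 4).
- There is an $\varepsilon$-strong reformulation with $(N/\varepsilon)^{O(\log 2N)}$ variables and constraints in total (Theorem 5).
- Every $\varepsilon$-strong reformulation has $\Omega(T/\log(T+2))$ binary variables, where $T=\min\{b,\lfloor\varepsilon^{-2}\rfloor\}$ (Theorem 9).

Unlike [12], we use a whole round of disjunctions, and we relax (1) to (2). Both changes are needed. A single disjunction requires $b$ binary variables (Remark 10), and $\varepsilon=0$ requires $\Omega(b/\log b)$ of them (Theorem 9). The savings are asymptotic, and we make no claim about computational performance.

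The constructions compare $x$ with $t$ by averaging many tests on short fingerprints of $x$. The fingerprints are those of Karp and Rabin [10] and Schwartz [13]. Writing the comparison of two integers as a small-weight vote of simple tests is an idea from circuit complexity [2, 9, 15]. Bazzi, Fiorini, Huang and Svensson [5] used circuits in a related spirit to approximate knapsack cover inequalities. What we add is a way to turn such averages into an almost exact disjunction, together with a small linear system that enforces the error bounds of the fingerprints.

Section 2 gives the definitions. Section 3 shows how a variable disjunction can be obtained by averaging binary disjunctions. Section 4 contains the two constructions, Section 5 compares them with other reformulations, and Section 6 concludes.

## 2. Basis of the method

We use the general notion of reformulation from [8].

**Definition 1.** (Reformulation) A *reformulation* of the range $\{0,\dots,b\}$ with $m$ binary variables is a polytope $B\subseteq[0,b]\times[0,1]^m$ whose points $(x,z)$ with $z\in\{0,1\}^m$ have exactly the values $x=0,\dots,b$. It is *linear* if $x$ is a linear function of $z$ on $B$. Given reformulations $B_1,\dots,B_n$, we put

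$$P_{01}=\{(x,y,z^1,\dots,z^n)\mid (x,y)\in P,\ (x_i,z^i)\in B_i\text{ for all }i\}.$$

We write $\Pi$ for the projection onto $(x,y)$, so that $\Pi P_{01}=P$.

The unary reformulation is one example. Another is the *compact* reformulation $x=\sum_{j<N}2^jz_j\le b$. The reformulations we construct are linear with integer coefficients in the expression of $x$, as in [12].

**Definition 2.** (One round) For a convex set $Q\subseteq P_{01}$, let

$$L(Q)=\bigcap_{z_k}\operatorname{conv}\big((Q\cap\{z_k=0\})\cup(Q\cap\{z_k=1\})\big),$$

where $z_k$ runs over all the binary variables.

Each disjunction is applied to $Q$ itself, so all the cuts involved have rank one.

**Definition 3.** ($\varepsilon$-strong reformulation) Let $0\le\varepsilon<1/2$. A reformulation $B$ of $\{0,\dots,b\}$ is *$\varepsilon$-strong* if the following hold whenever $B_i=B$, for every $P$, every choice of the other reformulations, and every convex $Q\subseteq P_{01}$:

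(a) no extreme point of $\Pi Q$ with $x_i\notin\mathbb Z$ belongs to $\Pi L(Q)$;

(b) for every $t\in\{0,\dots,b-1\}$,

$$\Pi L(Q)\subseteq\operatorname{conv}\big((\Pi Q\cap\{x_i\le t+\varepsilon\})\cup(\Pi Q\cap\{x_i\ge t+1-\varepsilon\})\big).$$

By (1), the unary reformulation is $0$-strong, and hence $\varepsilon$-strong for all $\varepsilon$. When a whole round is allowed, property (a) is easy to obtain. The next observation rests on the good behavior of $L$ on faces, for which see [7].

**Proposition 1.** *If $x=\sum_{j<N}2^jz_j$ on $B$, for some of its binary variables $z_0,\dots,z_{N-1}$, then $B$ satisfies (a).*

**Proof:** Suppose that $q\in L(Q)$ projects to an extreme point of $\Pi Q$ with $x_i\notin\mathbb Z$. Let $j<N$ be the largest index such that $z_j$ is fractional at $q$. Then $q$ is a proper convex combination of points $q^0,q^1\in Q$ with $z_j=0$ and $z_j=1$ respectively. Both have the same projection as $q$. They also agree with $q$ on $z_{j+1},\dots,z_{N-1}$, since these variables are at their bounds. Hence

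$$0=x_i(q^1)-x_i(q^0)\ge2^j-(2^j-1)=1,$$

a contradiction. ∎

The difficulty therefore lies in (b), which controls the depth of the cuts. For fixed $\varepsilon$ and large ranges, the compact reformulation can fail it (Proposition 11).

**Remark 2.** Let $x_i=t+f+\sum_ja_js_j$, with $0<f<1$, be a tableau row at a vertex of $P$, where the $s_j\ge0$ are the nonbasic slacks. Property (b) gives the cut

$$\sum_j\max\Big\{\frac{-a_j}{f},\frac{a_j}{1-f}\Big\}s_j\ \ge\ 1-\frac{\varepsilon}{\min\{f,1-f\}}.$$

The intersection cut from (1) has the same left side and right side 1. Moreover, since $Q$ is arbitrary, (b) can be iterated. If all the $B_i$ are $\varepsilon$-strong, then $k$ rounds on $P_{01}$ imply $k$ rounds of cuts from (2) on $P$.

## 3. Generating a variable disjunction by averaging

From now on $0<\varepsilon<1/2$. Let $\Omega=\{0,\dots,2^N-1\}$, let $X$ be the identity function on $\Omega$, and let $X_0,\dots,X_{N-1}$ be its binary digits. We set $X_j=0$ for $j\ge N$. Square brackets denote indicator functions.

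**Definition 4.** (Reformulation by tests) Let $\mathcal T$ be a set of functions $\Omega\to\{0,1\}$, called *tests*. Let $\mathcal F$ be a set of functions $\Omega\to\{0,1\}$ that contains the digits, the tests, and the products

$$\ell X_j,\quad \ell(1-X_j),\quad(1-\ell)X_j,\quad(1-\ell)(1-X_j)\qquad(\ell\in\mathcal T,\ j<N).$$

Let $V$ be the real span of $\mathcal F\cup\{1\}$. We define $B(\mathcal F)$ as the set of points $\big(E(X),(E(F))_{F\in\mathcal F}\big)$, where $E$ is a linear form on $V$ with

$$E(1)=1,\qquad E(X)\le b,\qquad 0\le E(F)\le1\quad(F\in\mathcal F).$$

We identify each point with its form $E$.

Equivalently, $z\in[0,1]^{\mathcal F}$ lies in the affine hull of the vectors $(F(k))_{F\in\mathcal F}$, $k\in\Omega$, and $x=\sum_j2^jz_{X_j}\le b$. So $B(\mathcal F)$ is described by $O(|\mathcal F|)$ constraints. It contains the evaluations at $0,\dots,b$, and is therefore a linear reformulation. It remains one if we add constraints $E(\varphi)\ge0$, where $\varphi\in V$ is nonnegative on $\Omega$.

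**Proposition 3.** *Let $B\subseteq B(\mathcal F)$ be a reformulation. Suppose that for each $t\in\{0,\dots,b-1\}$ there are $u,v\in\operatorname{conv}(\mathcal T\cup\{0\})$ such that, with $Y=X-t$, every $E\in B$ with $\varepsilon<E(Y)<1-\varepsilon$ satisfies*

$$E\big(u\cdot(Y-1+\varepsilon)\big)\ge0,\qquad E\big(v\cdot(\varepsilon-Y)\big)\ge0, \tag{3}$$

$$E\big(u\cdot(Y-\varepsilon)+v\cdot(1-\varepsilon-Y)\big)\ge1-2\varepsilon. \tag{4}$$

*Then $B$ is $\varepsilon$-strong.*

**Proof:** Property (a) follows from Proposition 1. For (b), let $q\in L(Q)$ and let $E$ be its component in $B_i=B$. Since $q\in Q$, we may assume $\varepsilon<E(Y)<1-\varepsilon$.

Let $\Gamma$ be the convex cone $\{\lambda(1,q')\mid\lambda\ge0,\ q'\in Q\}$. Call a function $g$ *admissible* if $g,gX\in V$ and there is $\kappa\in\Gamma$, with $(1,q)-\kappa\in\Gamma$, whose first coordinate is $E(g)$ and whose $x_i$-coordinate is $E(gX)$. The admissible functions form a convex set that contains 0 and is closed under $g\mapsto1-g$.

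Every test $\ell$ is admissible. To see this, write $q=(1-\lambda)q^0+\lambda q^1$ with $q^0,q^1\in Q$, $z_\ell(q^0)=0$ and $z_\ell(q^1)=1$, omitting a term whose coefficient is zero. Then $\lambda=E(\ell)$. Let $E^0,E^1$ be the forms of $q^0,q^1$. The nonnegative numbers $E^0(\ell X_j)$ and $E^0(\ell(1-X_j))$ sum to zero, so $E^0(\ell X)=0$. Likewise $E^1((1-\ell)X)=0$. Thus $E(\ell X)=\lambda x_i(q^1)$, and we can take $\kappa=\lambda(1,q^1)$.

Put $w=1-u-v$. For each $a\in[0,1]$, the function

$$g=u+aw=(1-a)u+a(1-v)$$

is admissible, and $1-g=v+(1-a)w$. Let $\alpha,\beta\ge0$ be the two left sides in (3), and let

$$\alpha'=E\big(w\cdot(Y-1+\varepsilon)\big),\qquad\beta'=E\big(w\cdot(\varepsilon-Y)\big).$$

Inequality (4) says exactly that $\alpha+\beta+\alpha'+\beta'\ge0$.

If $\alpha'\ge0$, take $a=1$. Otherwise, if $\beta'\ge0$, take $a=0$. In the remaining case $\alpha+\beta>0$ and $\alpha',\beta'\ge-(\alpha+\beta)$, and we take $a=\alpha/(\alpha+\beta)$. In all cases

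$$E\big(g\cdot(Y-1+\varepsilon)\big)=\alpha+a\alpha'\ge0,\qquad E\big((1-g)(\varepsilon-Y)\big)=\beta+(1-a)\beta'\ge0.$$

For this $g$, the vectors $\kappa$ and $(1,q)-\kappa$ express $q$ as a convex combination of points of $Q$ that satisfy $x_i\ge t+1-\varepsilon$ or $x_i\le t+\varepsilon$. ∎

## 4. Using fingerprints as binary variables

### 4.1. A reformulation with few variables

**Theorem 4.** *For all $b\ge1$ and $0<\varepsilon<1/2$, there is a linear $\varepsilon$-strong reformulation with at most $\min\{b,\,O(\varepsilon^{-2}N^9)\}$ binary variables and $O(b)$ constraints.*

**Proof:** If $b\le\varepsilon^{-2}$, the unary reformulation suffices. Assume $b>\varepsilon^{-2}$, and set

$$\theta=\frac{\varepsilon}{3N},\qquad S=\lceil\log_2(1/\theta)\rceil,\qquad K=\lceil2(S+1)N/\theta\rceil.$$

Let $\Lambda$ consist of the $K$ smallest primes greater than $2^S$. For each $p\in\Lambda$ and each residue $c$ modulo $p$, we take the tests

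$$\big[(X-c)\bmod p\in\{1,\dots,2^s\}\big]\quad(1\le s\le S),\qquad\big[\lfloor X/2^s\rfloor\equiv c\ (\mathrm{mod}\ p)\big]\quad(0\le s<N).$$

Let $\mathcal F$ be the smallest family allowed by Definition 4.

Put $\lambda_s=2^{-s}$ for $1\le s<S$, and $\lambda_S=2^{1-S}$. Then $\sum_{s\ge\sigma}\lambda_s=2^{1-\sigma}$ for $1\le\sigma\le S$, and $\sum_s2^s\lambda_s=S+1$. For $0\le t\le2^N-2$ and $Y=X-t$, define

$$u_t=\frac1K\sum_{p\in\Lambda}\Big((1-\varepsilon)\sum_{s=1}^S\lambda_s\big[Y\bmod p\in\{1,\dots,2^s\}\big]+3\theta\sum_{s=0}^{N-1}\big[\lfloor X/2^s\rfloor\equiv\lfloor t/2^s\rfloor+1\ (\mathrm{mod}\ p)\big]\Big).$$

Since $3\theta N=\varepsilon$, this is a convex combination of tests. We claim that

$$\begin{cases}u_t\le\theta/2&\text{if }Y\le-1,\\ u_t=0&\text{if }Y=0,\\ u_t\ge1-\varepsilon&\text{if }Y=1,\\ u_t\ge(1-\varepsilon)/Y+2\theta&\text{if }Y\ge2.\end{cases} \tag{5}$$

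The cases $Y=0$ and $Y=1$ are immediate.

Let $Y\le-1$. The integers $Y-j$ for $1\le j\le2^S$, and $\lfloor X/2^s\rfloor-\lfloor t/2^s\rfloor-1$, are nonzero and have absolute value at most $2^{N+S}$. Each therefore has at most $N$ divisors in $\Lambda$. Hence

$$u_t\le\big((1-\varepsilon)(S+1)+\varepsilon\big)N/K\le\theta/2.$$

Let $Y\ge2$. At the highest digit $s$ where $X$ and $t$ differ, we have $\lfloor X/2^s\rfloor=\lfloor t/2^s\rfloor+1$. So the tests of the second kind contribute at least $3\theta$. This is enough if $Y>2^S$, because then $\theta\ge1/Y$. If $Y\le2^S$, the tests of the first kind with $s\ge\lceil\log_2Y\rceil$ contribute at least $(1-\varepsilon)/Y$ more. This proves (5).

The set of tests is invariant under the reflection $X\mapsto2^N-1-X$. Put $u=u_t$ and $v(X)=u_{2^N-2-t}(2^N-1-X)$. Then $v$ is a convex combination of tests, and it satisfies (5) with $1-Y$ in place of $Y$. We deduce that, on all of $\Omega$,

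$$\begin{aligned}u\cdot(Y-1+\varepsilon)&\ge\theta(Y-\varepsilon),\\ v\cdot(\varepsilon-Y)&\ge\theta(1-\varepsilon-Y),\\ u\cdot(Y-\varepsilon)+v\cdot(1-\varepsilon-Y)&\ge1-2\varepsilon.\end{aligned} \tag{6}$$

Indeed, the first inequality is clear for $Y=0$. It follows from $1-\varepsilon+|Y|\le2|Y|$ for $Y\le-1$, from $\theta\le\varepsilon$ for $Y=1$, and from $2(Y-1)\ge Y$ for $Y\ge2$. The second inequality is its reflection.

For the third we may assume $Y\ge1$, by symmetry. If $Y=1$, then $v=0$ and the left side is at least $(1-\varepsilon)^2$. If $Y\ge2$, it is at least $(u-\theta/2)(Y-\varepsilon)\ge(1-\varepsilon)^2$.

Let $B$ be $B(\mathcal F)$ with the $3b$ constraints obtained by applying $E$ to (6) for $t=0,\dots,b-1$. These imply (3) and (4) when $\varepsilon<E(Y)<1-\varepsilon$, so $B$ is $\varepsilon$-strong.

It remains to count. As $b>\varepsilon^{-2}$, we have $S=O(N)$, $K=O(N^3/\varepsilon)$ and $\log K=O(N)$. Since $2^S\le K$, the primes of $\Lambda$ are among the first $2K$ primes. By Chebyshev's bound they are $O(K\log K)=O(KN)$. There are thus $O(K^2N^2)$ tests, and

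$$|\mathcal F|=O(K^2N^3)=O(\varepsilon^{-2}N^9).$$

The number of constraints is $O(|\mathcal F|+b)$. If $|\mathcal F|>b$, we use the unary reformulation instead. ∎

### 4.2. A reformulation with few variables and few constraints

The previous construction lists three constraints for each $t$. We now use fingerprints whose error bounds follow from a small linear system.

**Theorem 5.** *For all $b\ge1$ and $0<\varepsilon<1/2$, there is a linear $\varepsilon$-strong reformulation with $(N/\varepsilon)^{O(\log 2N)}$ variables and constraints.*

We describe the reformulation, establish two properties of it, and then prove the theorem. Set

$$\theta=\frac{\varepsilon}{12N},\qquad S=\lceil\log_2(1/\theta)\rceil,\qquad\delta=\frac{\varepsilon\theta}{24},\qquad\eta=\frac{\delta}{24N\,2^{S+1}}.$$

If $S\ge N$, then $b<24N/\varepsilon$ and the unary reformulation is small enough. So assume $S<N$. Let $d=\lceil\log_2N\rceil$, and let $p$ be the smallest prime with $p\ge d/\eta$. By Bertrand's postulate, $p=(N/\varepsilon)^{O(1)}$.

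For $r\in\mathbb F_p^d$ and $S\le s\le N$, define functions $H^r_{s,k,c}:\Omega\to\mathbb F_p$, for $0\le k\le d$ and $0\le c<2^{d-k}$, by

$$H^r_{s,0,c}=[c\ge s]\,X_c,\qquad H^r_{s,k,c}=H^r_{s,k-1,2c}+r_kH^r_{s,k-1,2c+1}.$$

The fingerprint $H^r_s=H^r_{s,d,0}$ is a linear form in $X_s,\dots,X_{N-1}$, and $H^r_s-H^r_{s+1}$ is a constant multiple of $X_s$.

A *symbol* is any one of the following functions:

- a function $H^r_{s,k,c}$;
- the *window* $\lfloor X/2^s\rfloor\bmod8$ at a position $0\le s<N$;
- the function $X\bmod2^{S+3}$.

The tests are the $\{0,1\}$-valued functions that are sums of at most three terms of the form

$$[\sigma_1=c_1]\,[\sigma_2=c_2]\,[c_3\le X\bmod2^S\le c_4],$$

where $\sigma_1,\sigma_2$ are symbols. The family $\mathcal F$ consists of the functions required by Definition 4 and all indicators $[\sigma_1=c_1,\dots,\sigma_4=c_4]$, where the four symbols need not be distinct. These are product variables in the manner of Sherali and Adams [14].

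There are $(N/\varepsilon)^{O(d)}$ symbols, each taking $(N/\varepsilon)^{O(1)}$ values. Hence $|\mathcal F|=(N/\varepsilon)^{O(d)}$, and it remains to show that $B(\mathcal F)$ is $\varepsilon$-strong.

Fix $E\in B(\mathcal F)$. This form need not be the expectation under a probability distribution. The only positivity we use is the following, which holds by the choice of $\mathcal F$.

(P) *Every function of at most four symbols belongs to $V$. If it is nonnegative, so is its image under $E$.*

A *weight* is a nonnegative function of one symbol. A *block of level $s$*, for $S\le s\le N$, is a nonempty set $I=\{k\in\Omega\mid\lfloor k/2^s\rfloor=\tau\}$. Its *parent* is the block of level $s+1$ containing it. The digits $X_j$ with $j\ge s$ and the functions $H^r_{s,k,c}$ are constant on $I$, and we denote their values by $X_j(I)$ and $H^r_{s,k,c}(I)$. Define

$$h_I=p^{-d}\sum_r\big[H^r_s=H^r_s(I)\big],\qquad\chi_I=\big[X_j=X_j(I)\text{ for }j=s,s+1,s+2\big],\qquad e_I=\chi_Ih_I.$$

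Both $h_I$ and $e_I$ approximate the indicator of $I$. The next proposition shows that they do so under $E$ as well.

**Proposition 6.** *Let $\omega$ be a weight and $I$ a block of level $s$.*

*(i) We have $0\le E(\omega e_I)\le E(\omega h_I)\le E(\omega e_I)+3\eta E(\omega)$.*

*(ii) If $\omega$ is a function of a window at a position $s'\ge s$ and vanishes on $I$, then $E(\omega h_I)\le\eta E(\omega)$.*

*(iii) If $\mathcal D$ is a partition of $\Omega$ into blocks, then $E(\omega)\le\sum_{J\in\mathcal D}E(\omega h_J)\le(1+\eta|\mathcal D|)E(\omega)$.*

**Proof:** Let $s\le j<N$ and $\omega'=\omega\cdot[X_j\ne X_j(I)]$. Following the proof of the Schwartz–Zippel lemma, we first show that

$$E(\omega'h_I)\le\eta E(\omega'). \tag{7}$$

Put $c_k=\lfloor j/2^k\rfloor$ and $A^r_k=[H^r_{s,k,c_k}=H^r_{s,k,c_k}(I)]$, which depends on $r$ only through $r_1,\dots,r_k$. Fix $r_1,\dots,r_{k-1}$. Then $A^r_k=[\alpha+r_k\beta=0]$, where each of $\alpha,\beta$ is a symbol minus its value on $I$. Moreover, $A^r_{k-1}$ is either $[\alpha=0]$ or $[\beta=0]$. A nonzero polynomial of degree at most one has at most one root, so

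$$\frac1p\sum_{r_k}A^r_k\le A^r_{k-1}+\frac1p.$$

After multiplication by $\omega'$, both sides are functions of the same four symbols, so (P) applies. We apply $E$, average over $r_1,\dots,r_{k-1}$, and sum over $k=1,\dots,d$. Since $\omega'A^r_0=0$ and $d/p\le\eta$, this gives (7).

Statement (i) follows from (P), (7) and $0\le1-\chi_I\le\sum_{j=s}^{s+2}[X_j\ne X_j(I)]$.

For (ii), by linearity we may take $\omega$ to be the indicator of one value of the window. That value disagrees with $I$ in some digit $j\ge s$. Then $\omega'=\omega$, and (7) applies.

For (iii), let a block $J$ of level $j+1$ be split into $I_0$ and $I_1$, on which $X_j=0$ and $X_j=1$ respectively. Then $h_J=(1-X_j)h_{I_0}+X_jh_{I_1}$, and so

$$h_{I_0}+h_{I_1}-h_J=X_jh_{I_0}+(1-X_j)h_{I_1}.$$

By (P) and (7), the split increases the sum in (iii) by an amount between 0 and $\eta E(\omega)$. The partition $\mathcal D$ arises from $\{\Omega\}$ by $|\mathcal D|-1$ splits, and $h_\Omega=1$. ∎

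Now fix $t\in\{0,\dots,b-1\}$, and put $Y=X-t$ and $D_s=\lfloor X/2^s\rfloor-\lfloor t/2^s\rfloor$. Writing $t_s$ for the digits of $t$, we have

$$D_s-2D_{s+1}=X_s-t_s. \tag{8}$$

A block of level $s$ is *close* if $|D_s|\le1$ on it. There are at most three close blocks of each level, and by (8) the parent of a close block is close. A block is *far* if it is not close but its parent is. On a far block $I$, the sign of $Y$ is constant and $|Y|>|I|$.

For $S\le s<N$, the close blocks of level $s$ and the far blocks of level at least $s$ form a partition $\mathcal D_s$ of $\Omega$. All its members have a close parent, so $|\mathcal D_s|\le6N$.

For $I\in\mathcal D_S$, let $X^I=\min I+(X\bmod|I|)$. A *step function* is a function $\varphi:\Omega\to[0,1]$ that is constant on each far block. For such a function we put

$$\hat\varphi=\sum_{I\in\mathcal D_S}e_I\,\varphi(X^I).$$

On these functions, $E$ can be replaced by a true measure at little cost.

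**Proposition 7.** *There is a nonnegative measure $\mu$ on $\Omega$ such that, with $M=\int|Y|\,d\mu$ and $\zeta=\delta(1+M)$,*

$$|\mu(\Omega)-1|\le\zeta,\qquad\Big|\int Y\,d\mu-E(Y)\Big|\le\zeta, \tag{9}$$

*and every step function $\varphi$ satisfies*

$$E(\hat\varphi)=\int\varphi\,d\mu,\qquad\Big|E(\hat\varphi Y)-\int\varphi Y\,d\mu\Big|\le\zeta. \tag{10}$$

**Proof:** *The measure.* For $k$ in a close block $I$ of level $S$, set $\mu(\{k\})=E(e_I[X^I=k])\ge0$.

For a far block $I$, the functions $X^I-\min I$ and $\max I-X^I$ are nonnegative combinations of digits and their complements. By (P), $E(e_IX^I)$ therefore lies between $E(e_I)\min I$ and $E(e_I)\max I$. We place masses at the two endpoints of $I$ with total $E(e_I)$ and first moment $E(e_IX^I)$.

For every step function we then have $E(\hat\varphi)=\int\varphi\,d\mu$ and

$$\int\varphi Y\,d\mu=\sum_{I\in\mathcal D_S}E\big(e_I\varphi(X^I)(X^I-t)\big). \tag{11}$$

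*An expansion of $Y$.* Let $\psi(D)=\sin(\pi D/2)$. This function has period 4, and $\psi(D)=D$ for $D\in\{-1,0,1\}$. For $S\le s<N$, define

$$\gamma_s=2^s\big(D_s-\psi(D_s)\big)-2^{s+1}\big(D_{s+1}-\psi(D_{s+1})\big).$$

By (8), $\gamma_s$ is a function of the window at $s$, and $|\gamma_s|\le4\cdot2^s$. It vanishes on the close blocks of level $s$. Since $D_N=0$, telescoping gives, for $S\le s\le N$,

$$Y-\sum_{s'\ge s}\gamma_{s'}=(X\bmod2^s)-(t\bmod2^s)+2^s\psi(D_s). \tag{12}$$

The right side depends only on $X\bmod2^{s+2}$ and has absolute value at most $2^{s+1}$. Denote it by $\gamma$ when $s=S$, and put

$$G=E(|\gamma|)+\sum_{s\ge S}E(|\gamma_s|).$$

*A bound on $G$.* Apply Proposition 6(iii) to $\mathcal D_s$ and $\omega=|\gamma_s|$. Using part (ii) for the close blocks and part (i) for the far blocks, we get

$$E(|\gamma_s|)\le21N\eta\,E(|\gamma_s|)+4\cdot2^s\sum_{I\text{ far},\ |I|\ge2^s}\mu(I).$$

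We have $21N\eta\le1/2$ and $2^{S+1}\ge16$. Summing over $s$ therefore gives

$$G\le2^{S+1}+16\sum_{I\text{ far}}|I|\,\mu(I)\le2^{S+1}(1+M).$$

Hence $24N\eta G\le\zeta$.

*The error estimates.* Let $I\in\mathcal D_S$ have level $s$. Wherever $\chi_I=1$, we have $X\equiv X^I\pmod{2^{s+3}}$. Also, $\gamma_{s'}$ vanishes on $I$ for every $s'>s$. Applying (12) at level $s+1$ to both $X$ and $X^I$, we obtain

$$e_IY=e_I(X^I-t)+e_I\sum_{s'>s}\gamma_{s'}.$$

For each $r$, the corresponding term of $e_I\varphi(X^I)\gamma_{s'}$ involves at most four symbols: $H^r_s$, the windows at $s$ and $s'$, and $X\bmod2^{S+3}$. By (P) and Proposition 6(ii),

$$\big|E\big(e_I\varphi(X^I)\gamma_{s'}\big)\big|\le E(h_I|\gamma_{s'}|)\le\eta E(|\gamma_{s'}|).$$

With (11), this yields

$$\Big|E(\hat\varphi Y)-\int\varphi Y\,d\mu\Big|\le6N\eta G, \tag{13}$$

which proves (10).

Finally, let $\hat1=\sum_{I\in\mathcal D_S}e_I$. Parts (i) and (iii) of Proposition 6 give $|E(\omega(\hat1-1))|\le18N\eta E(\omega)$ for every weight $\omega$. The choice $\omega=1$ proves the first part of (9). Taking for $\omega$ the positive and negative parts of $\gamma$ and of each $\gamma_s$ gives $|E((\hat1-1)Y)|\le18N\eta G$. Adding (13) for $\varphi=1$ proves the second part. ∎

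**Proof of Theorem 5:** We check the hypotheses of Proposition 3. Let $\varphi$ equal $1-\varepsilon/2$ on the close blocks of level $S$, and $\theta$ on the far blocks. Define the step functions $\varphi_+=\varphi\cdot[Y\ge1]$ and $\varphi_-=\varphi\cdot[Y\le0]$, and put $u=\hat\varphi_+$ and $v=\hat\varphi_-$.

The functions $\chi_I$ of the close blocks of level $S$ have disjoint supports. For each $r$, these blocks together therefore contribute $1-\varepsilon/2$ times a test to $u$. Each far block contributes either zero or $\theta$ times a test. The same holds for $v$. Since $1-\varepsilon/2+6N\theta=1$, we have $u,v\in\operatorname{conv}(\mathcal T\cup\{0\})$.

Assume $\varepsilon<E(Y)<1-\varepsilon$, and take $\mu,M,\zeta$ from Proposition 7. Note that $\varepsilon\theta(1+M)/8=3\zeta$.

We have $\varphi\ge\theta$ everywhere, and $t$ and $t+1$ lie in close blocks of level $S$. Writing $a^+=\max\{a,0\}$, it follows that

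$$\varphi_+\cdot(Y-1+\varepsilon)\ge\tfrac\theta2Y^+,\qquad\varphi_-\cdot(\varepsilon-Y)\ge\tfrac\theta2(1-Y)^+.$$

Let $Z$ be either $\int Y^+d\mu$ or $\int(1-Y)^+d\mu$. By (9), $Z\ge\varepsilon-2\zeta$. From (9) and $|Y|=2Y^+-Y\le2(1-Y)^++Y$, we also get $M\le2Z+1+\zeta$. Hence

$$\varepsilon(1+M)\le2\varepsilon+Z+\zeta\le3Z+5\zeta.$$

As $\delta\le\varepsilon/20$, this gives $Z\ge\varepsilon(1+M)/4$. By (10), each left side in (3) is at least $\theta Z/2-\zeta\ge2\zeta$, for the corresponding $Z$. This proves (3).

For (4), let $\Phi=\varphi_+\cdot(Y-\varepsilon)+\varphi_-\cdot(1-\varepsilon-Y)$. We have $\Phi\ge(1-\varepsilon/2)(1-\varepsilon)$ on the close blocks of level $S$, and $\Phi\ge\theta(|Y|-1)\ge\theta2^S\ge1$ on the far blocks. Thus $\Phi\ge1-3\varepsilon/2$ everywhere. We also have $\Phi\ge\theta|Y|/2$ everywhere. Averaging these two bounds with coefficients $1-\varepsilon/4$ and $\varepsilon/4$ gives

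$$\Phi\ge1-\tfrac74\varepsilon+\tfrac18\varepsilon\theta|Y|.$$

By (9),

$$\int\Phi\,d\mu\ge1-\tfrac74\varepsilon-\zeta+\tfrac18\varepsilon\theta M\ge1-2\varepsilon+2\zeta.$$

By (10), the left side of (4) is at least $\int\Phi\,d\mu-2\zeta$. So (4) holds, and $B(\mathcal F)$ is $\varepsilon$-strong. ∎

## 5. Comparison with other binary reformulations

In this section $B$ is any reformulation with $m$ binary variables. It need not be linear, and its number of constraints is unrestricted. For each $k\in\{0,\dots,b\}$, choose $c(k)\in\{0,1\}^m$ with $(k,c(k))\in B$. Let $\mathcal G$ consist of the functions $0$, $1$, $c_j$ and $1-c_j$, for $1\le j\le m$, on $\{0,\dots,b\}$.

### 5.1. Arbitrary reformulations

**Proposition 8.** *Let $B$ be $\varepsilon$-strong, $t\in\{0,\dots,b-1\}$ and $0<a<1$. There is $g\in\operatorname{conv}\mathcal G$ such that*

$$a\,(1-g(k))(t+\varepsilon-k)+(1-a)\,g(k)(k-t-1+\varepsilon)\ge0\qquad(0\le k\le b). \tag{14}$$

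*In particular, $g(k)\le a$ for $k\le t$, and $g(k)\ge a$ for $k>t$.*

**Proof:** Let $f_0(x)=a(t+\varepsilon-x)$ and $f_1(x)=(1-a)(x-t-1+\varepsilon)$. Take

$$P=\{(x,y)\in[0,b]\times\mathbb R\mid y\ge f_0(x),\ y\ge f_1(x)\}.$$

By property (b), $y\ge0$ on $L(P_{01})$. For a probability measure $\mu$ on $\{0,\dots,b\}$, put

$$y_\mu=\max_{g\in\mathcal G}\int\big((1-g)f_0+gf_1\big)\,d\mu.$$

We claim that the point $(\int k\,d\mu,\ y_\mu,\ \int c\,d\mu)$ lies in $L(P_{01})$. Fix $j$, and condition $\mu$ on $c_j=0$ and on $c_j=1$, omitting an event of measure zero. Each conditional barycenter $(x,z)$, completed by $y=\max\{f_0(x),f_1(x)\}$, lies in the corresponding face of $P_{01}$. The weighted average of these points has $y$-coordinate $\int((1-g)f_0+gf_1)\,d\mu$ for some $g\in\{0,1,c_j,1-c_j\}$. This is at most $y_\mu$, and $y$ can be increased freely, which proves the claim.

Thus $y_\mu\ge0$ for all $\mu$, and von Neumann's minimax theorem gives (14). For $k\le t$ we have $0<t+\varepsilon-k\le t+1-\varepsilon-k$. So (14) implies $a(1-g(k))\ge(1-a)g(k)$, that is, $g(k)\le a$. The case $k>t$ is symmetric. ∎

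**Theorem 9.** *Let $0<\varepsilon<1/2$ and $T=\min\{b,\lfloor\varepsilon^{-2}\rfloor\}$. Every $\varepsilon$-strong reformulation has*

$$m\ge\frac{T}{26\ln(T+2)}.$$

**Proof:** For $0\le t<T$, let $g_t$ be given by Proposition 8 with $a=\varepsilon$. Then $0\le g_t(k)\le\varepsilon$ for $k\le t$, and (14) at $k=t+1$ gives $g_t(t+1)\ge1/2$. We use a determinant argument that is standard in online learning (see [1]).

Let $\xi_k=(1,c(k),\mathbf 1-c(k))\in\{0,1\}^{2m+1}$. Write $g_t(k)=\rho_t^\top\xi_k$ with $\|\rho_t\|_1\le1$, and put

$$W_t=\mathrm{Id}+\sum_{k=0}^t\xi_k\xi_k^\top\qquad(0\le t\le T).$$

For $t<T$ we have $\rho_t^\top W_t\rho_t\le1+T\varepsilon^2\le2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le(\rho_t^\top\xi_{t+1})^2\le2\,\xi_{t+1}^\top W_t^{-1}\xi_{t+1}.$$

Consequently

$$\det W_{t+1}=\big(1+\xi_{t+1}^\top W_t^{-1}\xi_{t+1}\big)\det W_t\ge\tfrac98\det W_t.$$

The diagonal entries of $W_T$ are at most $T+2$, so Hadamard's inequality gives $(9/8)^T\le\det W_T\le(T+2)^{2m+1}$. The result follows from $2m+1\le3m$ and $3/\ln(9/8)<26$. ∎

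By Theorems 4 and 9, the least number of binary variables in an $\varepsilon$-strong reformulation lies between $\Omega(T/N)$ and $O(TN^9)$.

**Remark 10.** Suppose that a single disjunction always suffices to cut off a fractional vertex, as in [12, Proposition 9]. Then $m\ge b$, by an argument essentially contained in [8, Proposition 5]. The faces $z_j=0$ and $z_j=1$ of $B$ project to two intervals that together contain $0,\dots,b$. Their union therefore misses at most one of the points $t+\frac12$, $0\le t<b$. Taking $P=\{t+\frac12\}$ shows that each of these $b$ points must be missed for some $j$.

### 5.2. The compact reformulation

The compact reformulation satisfies (a). However, the width $1-2\varepsilon$ of the disjunction (2) that it can guarantee is exponentially small in $N$. Let $\mathrm{Fib}_j$ denote the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Proposition 11.** *Let $b=2^N-1$ with $N\ge2$. If the compact reformulation is $\varepsilon$-strong, then $1-2\varepsilon\le2/\mathrm{Fib}_N$.*

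**Proof:** Let $t$ have digit 1 in the odd positions below $N$ and digit 0 elsewhere. Apply Proposition 8 with $a=1/2$. By (14), $g(t)\le\varepsilon$ and $g(t+1)\ge1-\varepsilon$. The function $g$ is affine in the digits, with coefficients $\nu_j\le1$.

For even $j\ge2$, change digit $j$ of $t$ to 1 and the odd digits below it to 0. The result $k$ exceeds $t$, so $g(k)-g(t)\ge\frac12-\varepsilon$.

For odd $j$, change digit $j$ of $t+1$ to 0 and the digits $2,4,\dots,j-1$ to 1. The result $k$ is at most $t$, so $g(t+1)-g(k)\ge\frac12-\varepsilon$.

In both cases

$$\nu_j\ge\tfrac12-\varepsilon+\nu_{j-1}+\nu_{j-3}+\cdots,$$

where only positive indices appear. By induction, $\nu_j\ge(\frac12-\varepsilon)\mathrm{Fib}_{j+1}$ for $1\le j<N$. Taking $j=N-1$ completes the proof. ∎

## 6. Conclusion

For any fixed tolerance $\varepsilon>0$, one round of lift-and-project on polylogarithmically many binary variables cuts off every fractional vertex. It also reproduces, up to $\varepsilon$, each of the $b$ variable disjunctions supplied by Roy's reformulation. The dependence on $\varepsilon$ in Theorem 4 is optimal up to factors polylogarithmic in $b$, and Theorem 5 makes the whole formulation quasi-polynomial in $\log b$.

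Two questions remain open. The first is whether the total size can be made polynomial in $\log b$ and $1/\varepsilon$. The second concerns the fact that successive convexifications of the unary reformulation enforce several variable disjunctions simultaneously [12, Remark 10]. Our guarantee for several rounds only iterates them, and we do not know whether a small reformulation can approximate the simultaneous version in the same number of rounds.
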